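# Data-Independent Rates of Weiszfeld's and Newton's Methods for the Geometric Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two standard iterations for the geometric median of $k$ points in $\mathbb R^d$, applied to a smoothed objective whose smoothing parameter decreases geometrically. We prove that Weiszfeld's algorithm, with an exact line search in every third step, converges linearly at a rate that is an absolute constant. The rate holds from the first iteration and does not depend on $k$, on $d$ or on the configuration of the points. We then analyze the Newton method of Minsker and Strawn, which divides the smoothing parameter by a fixed ratio $M$ and takes one full Newton step. It converges on all suitably scaled data if $M-1\le ck^{-1/3}$, and for large even $k$ it can diverge if $M-1\ge Ck^{-1/3}$. A different smoothing allows $M-1$ of order $1/\log k$. We show that this order is optimal among all radial smoothings with non-increasing curvature.

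**Key words.** geometric median, Weiszfeld's algorithm, Newton's method, path following

## 1. Introduction

A geometric median $\hat m$ of points $y_1,\dots,y_k\in\mathbb R^d$ is a minimizer of
$$F(z)=\frac1k\sum_{j=1}^k\|z-y_j\|.$$
We write $F^*=F(\hat m)$. The median is used to combine independent estimators in robust statistics [8] and model updates in federated learning [12]. Minsker and Strawn [9] observe that its advantage over estimators with better deviation bounds is computational. They prove a quadratic growth inequality that turns a bound on $F(z)-F^*$ into a bound on $\|z-\hat m\|$.

The simple algorithms behind this advantage have weak guarantees. Weiszfeld's algorithm [13] has a sublinear global bound [2]. Its local rate depends on the data and can be arbitrarily close to one [7]. The accelerated gradient method analyzed in [9] takes $O(1/\varepsilon)$ steps to reach objective accuracy $\varepsilon$. The method reported there to work best is a Newton iteration whose analysis is left open.

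Linear rates that are uniform over the data come from interior point methods. Xue and Ye [14] use $O(\sqrt k)$ Newton steps to halve the error. Cohen, Lee, Miller, Pachocki and Sidford [3] reach relative accuracy $\varepsilon$ in $O(kd\log^3(k/\varepsilon))$ operations. Their method is randomized. It computes an eigenvector of the Hessian and searches along it, solving an inner optimization problem at each trial point.

We show that the simple methods have uniform linear rates as well. The starting point is the Charbonnier relaxation used in [9],
$$F_\tau(z)=\frac1k\sum_{j=1}^k\rho_j(z),\qquad \rho_j(z)=\sqrt{\|z-y_j\|^2+\tau^2}.$$

### 1.1. Error bounds for Weiszfeld's algorithm

The smoothed Weiszfeld map, which goes back to Eyster, White and Wierwille [6], is
$$W_\tau(z)=\frac{\sum_j y_j/\rho_j(z)}{\sum_j 1/\rho_j(z)}.$$
Changing the length of its step is an old idea; see Katz [7], Ostresh [11] and Drezner [5]. We prove that optimizing the length of every third step gives relative accuracy $\varepsilon$ after $O(\log(1/\varepsilon))$ steps, with an absolute implied constant. To our knowledge, this is the first uniform linear rate for a method that moves only in Weiszfeld's direction.

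Two ingredients of the proof are borrowed. The fact that the problem has at most one flat direction, which a line search can handle, is central to [3]. The use of short steps to turn the gradient towards a flat direction is known for quadratic functions [4].

A quadratic model is not sufficient here, because a single point of negligible weight can dominate the curvature in the flat direction. We work instead with a modified Bregman divergence that controls the gradient over a whole sublevel set. Plain steps weaken this control by at most a constant factor, and the line search restores it.

### 1.2. Error bounds for Newton's method

The Newton method of [9, Section 4.1] replaces $\tau$ by $\tau/M$ and takes one undamped Newton step for $F_\tau$. We find that the critical size of $M-1$ is $k^{-1/3}$, which is larger than the $k^{-1/2}$ of interior point theory. The exponent is determined by the rate at which the curvature of the smoothed norm decays. With a faster decay, $O(\log k)$ undamped steps halve the error bound, and no line search is needed. We also prove a matching lower bound. The upper bounds follow the usual short-step scheme [10], with a third derivative estimate of the kind used by Bach [1].

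### 1.3. Organization

Section 2 states the results. Sections 3 and 4 prove the error bounds for Weiszfeld's and Newton's methods. Section 5 proves the lower bounds.

## 2. Main results

The letters $c,C$ denote positive absolute constants, and $\lesssim$, $\gtrsim$, $O(\cdot)$ hide such constants unless stated otherwise. All computations are exact. The points may be repeated or collinear, and $\hat m$ may be one of them.

**Algorithm 1 (Weiszfeld's algorithm with a line search in every third step).** Given $x_0\in\mathbb R^d$, $\tau_0>0$ and $M>1$, repeat for $t=0,1,\dots$:

1. Set $\tau=\tau_{t+1}=\tau_t/M$.
2. Set $z=W_\tau(W_\tau(x_t))$.
3. Let $x_{t+1}$ minimize $F_\tau$ over $\{z+s(W_\tau(z)-z):s\in\mathbb R\}$.

**Theorem 2.1.** *There are absolute constants $M_0>1$ and $C_0$ with the following property. For all $k$, $d$ and $y_1,\dots,y_k,x_0\in\mathbb R^d$, if $1<M\le M_0$ and $\tau_0\ge C_0F(x_0)$, then Algorithm 1 satisfies*
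$$F(x_t)-F^*\le 2\tau_0M^{-t}\qquad\text{for all }t\ge0.$$

**Remark 2.2.**

1. The mean $\bar y$ satisfies $F(\bar y)\le2F^*$. With $x_0=\bar y$, $\tau_0=C_0F(\bar y)$ and $M=M_0$, we get $F(x_t)\le(1+\varepsilon)F^*$ after $O(\log(2/\varepsilon))$ iterations.
2. An iteration costs $O(kd)$ operations and one minimization of a convex function of one variable. That function is specified by $2k$ scalars.
3. The proof applies without change to weighted points.
4. The value of $M_0$ produced by the proof is very close to one and is not a tuning recommendation.

We now turn to Newton's method. A *profile* is an even function $\phi\in C^2(\mathbb R)$ such that $\phi''$ is positive, $\phi''$ is non-increasing on $[0,\infty)$, and $\phi'(s)\to1$ as $s\to\infty$. It defines the smoothed objective
$$F^\phi_\tau(z)=\frac1k\sum_{j=1}^k\tau\,\phi\big(\|z-y_j\|/\tau\big).$$

**Algorithm 2 (Newton continuation).** Given $x_0$, $\tau_0>0$ and $M>1$, set
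$$\tau_{t+1}=\tau_t/M,\qquad x_{t+1}=x_t-\nabla^2F^\phi_{\tau_{t+1}}(x_t)^{-1}\nabla F^\phi_{\tau_{t+1}}(x_t).$$

We consider the profiles
$$\phi_q(s)=\int_0^s\tanh(q\operatorname{arsinh}u)\,du .$$
Since $\phi_1(s)=\sqrt{1+s^2}-1$, the iteration of [9] is the case $q=1$, $\tau_0=1$, $x_0=\bar y$. Up to an additive constant, $\phi_{1/2}(s)$ equals $\sqrt{1+s^2}-\log(1+\sqrt{1+s^2})$. This is the smoothing derived from the logarithmic barrier in [3].

**Theorem 2.3.** *Let $q\ge1$, $p=2q+1$ and $\phi=\phi_q$. If*
$$\tau_0\ge CpF(x_0)\qquad\text{and}\qquad 0<\log M\le\frac{c}{p\,k^{1/p}},\tag{2.1}$$
*then Algorithm 2 satisfies $F(x_t)-F^*\le2\tau_0M^{-t}$ for all $t\ge0$. The same holds if each Newton system is solved only approximately, by two conjugate gradient iterations started at zero.*

For $q=1$, this allows $M=1+ck^{-1/3}$ once the data are scaled so that $F(\bar y)$ is at most a small constant. For $k\ge2$ and $q=\lceil\log k\rceil$, it allows $M=1+c/\log k$. A conjugate gradient version of the step then costs $O(k(d+\log q))$ arithmetic operations and square roots.

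The exponent $1/3$ cannot be improved.

**Theorem 2.4.** *Let $k\ge8$ be even and $1-1/M\ge2000\,k^{-1/3}$. Every disc centered at the origin of $\mathbb R^2$ contains $k$ non-collinear points for which Algorithm 2 with $\phi=\phi_1$, $\tau_0=1$ and $x_0=\bar y$ satisfies $\|x_t\|\to\infty$.*

To compare all profiles, we use a minimal requirement for following the path of minimizers by undamped steps. Call $M>1$ *admissible* for $(\phi,k)$ if the following holds for all $k$ points in $\mathbb R^2$ and all $\tau>0$: the Newton step for $F^\phi_{\tau/M}$, taken from the exact minimizer of $F^\phi_\tau$, does not increase $F^\phi_{\tau/M}$.

**Theorem 2.5.** *For $q\ge1$, the ratios in (2.1) are admissible for $(\phi_q,k)$. Conversely, let $k\ge6$ and let $M$ be admissible for $(\phi,k)$, where $\phi$ is any profile.*

*(a) We have $1-1/M\le C/\log k$.*

*(b) If $s^p\phi''(s)$ has a finite positive limit as $s\to\infty$, then $1-1/M\le C/(p\,k^{1/p})$.*

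**Remark 2.6.** Part (b) applies to $\phi_q$ with $p=2q+1$, so (2.1) gives the order of the largest admissible step for every $q\ge1$. It also shows that the logarithmic barrier is limited to steps of order $k^{-1/2}$. In part (a), the profile may depend on $k$. These bounds concern a fixed ratio $M$, and we make no claim about adaptive schedules.

Finally, we record the resulting bound on the distance to the median. Translate the data so that $\bar y=0$, and let $m_i=k^{-1}\sum_j\|y_j\|^i$. Let $a$ be the sum of all eigenvalues of $k^{-1}\sum_jy_jy_j^T$ except the largest. Assume $a>0$ and put $b=(20m_1^3+6m_1m_2+m_3)/a$. Theorem 2.3 of [9] states that, for all $z$,
$$F(z)-F^*\ge\frac{a\|z-\hat m\|^2}{2b^2(\|z-\hat m\|+b)}.$$
The right-hand side increases with $\|z-\hat m\|$, which gives the following stopping rule.

**Corollary 2.7.** *Under the assumptions of Theorem 2.1 or 2.3, if $a>0$, then $\|x_t-\hat m\|\le\varepsilon$ whenever $\tau_t\le a\varepsilon^2/(4b^2(\varepsilon+b))$.*

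Thus $\varepsilon$, $a$ and $b$ enter the number of iterations only through a logarithm.

## 3. Error bounds for Weiszfeld's algorithm

Write $\operatorname{av}$ for the average over $j=1,\dots,k$. For fixed $\tau>0$, let $m$ be the minimizer of $F_\tau$ and define
$$g=\nabla F_\tau,\qquad w=\operatorname{av}\rho_j^{-1},\qquad \Phi_\tau=F_\tau-F^*,\qquad E=\Phi_\tau(m),\qquad G=F_\tau-F_\tau(m).$$
Then $0<E\le\tau$ and $W_\tau(z)=z-g(z)/w(z)$. The sublevel set
$$\mathcal S=\{G\le E\}=\{\Phi_\tau\le2E\}$$
is compact and convex, with non-empty interior.

Concavity of the square root gives the classical inequality
$$F_\tau(z+h)\le F_\tau(z)+\langle g(z),h\rangle+\tfrac12w(z)\|h\|^2.\tag{3.1}$$
Taking $h=-g(z)/w(z)$ shows that $W_\tau$ does not increase $F_\tau$, and that
$$\|g(z)\|^2\le2w(z)G(z).\tag{3.2}$$
Also, $\Phi_\tau(z)$ is a concave increasing function of $\tau^2$ that is non-negative at $\tau=0$. Hence
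$$M^{-2}\Phi_\tau\le\Phi_{\tau/M}\le\Phi_\tau.\tag{3.3}$$

### 3.1. Preliminaries: a reflected Bregman divergence

Define
$$D_\tau(z,x)=F_\tau(z)-F_\tau(x)-\langle g(x),z-x\rangle+2\tau^2w(x).$$
Consider the following unit vectors in $\mathbb R^{d+1}$:
$$U_j(z)=\frac{(z-y_j,\tau)}{\rho_j(z)},\qquad \bar U_j(x)=\frac{(x-y_j,-\tau)}{\rho_j(x)}.$$
Put $\delta_j=\|U_j(z)-\bar U_j(x)\|$. Expanding the square gives the identity below, and the last coordinate gives the inequality:
$$D_\tau(z,x)=\tfrac12\operatorname{av}\rho_j(z)\delta_j^2,\qquad \delta_j\ge\frac\tau{\rho_j(z)}+\frac\tau{\rho_j(x)}.\tag{3.4}$$

For a unit vector $v\in\mathbb R^d$, let $s_j(x,v)$ be the sine of the angle between $U_j(x)$ and $(v,0)$. Explicitly,
$$s_j(x,v)=\frac{d_j(x,v)}{\rho_j(x)},\qquad d_j(x,v)^2=\operatorname{dist}(y_j,x+\mathbb Rv)^2+\tau^2.$$
We will use the fact that the sine of the angle between two lines satisfies the triangle inequality.

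**Lemma 3.1.**

*(a) If $\|x'-x\|\le\tau$ and $\tau/2\le\tau'\le\tau$, then $D_{\tau'}(z,x')\le16D_\tau(z,x)$ for all $z$.*

*(b) If $z=x+lv$ with $l\ge0$ and $\|v\|=1$, then*
$$\tau^2\operatorname{av}\frac{\rho_j(z)}{\rho_j(x)^2}\le2D_\tau(z,x),\qquad \tau l\operatorname{av}\frac{s_j(x,v)}{\rho_j(x)}\le2D_\tau(z,x).$$

*Proof.* (a) Non-zero vectors satisfy $\big\|A/\|A\|-B/\|B\|\big\|\le2\|A-B\|/\|A\|$. When $(x,\tau)$ is replaced by $(x',\tau')$, the vector $U_j(z)$ therefore moves by at most $\tau/\rho_j(z)$, and $\bar U_j(x)$ moves by at most $3\tau/\rho_j(x)$. By (3.4), $\delta_j$ grows by a factor of at most 4. The factor $\rho_j(z)$ does not increase.

(b) The first bound follows from $\delta_j\ge\tau/\rho_j(x)$. For the second, the vector $\rho_j(z)U_j(z)=\rho_j(x)U_j(x)+l(v,0)$ is at distance $ls_j(x,v)$ from the line $\mathbb RU_j(x)$. Hence
$$ls_j(x,v)\le\rho_j(z)\|U_j(z)-U_j(x)\|\le\rho_j(z)\delta_j.$$
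Multiply by $\tau/\rho_j(x)\le\delta_j$ and average. $\square$

We call $x$ *$K$-centered* at level $\tau$ if $D_\tau(z,x)\le K\Phi_\tau(z)$ for all $z\in\mathbb R^d$.

**Lemma 3.2.**

*(a) Every $z\in\mathcal S$ satisfies $E/6\le\tau^2w(z)\le4E$.*

*(b) If $x\in\mathcal S$ and $\langle g(x),x-z\rangle\le E$ for all $z\in\mathcal S$, then $x$ is 10-centered.*

*Proof.* (a) Since $\rho_j(z)-\|z-y_j\|\ge\tau^2/(2\rho_j(z))$, we have $\tau^2w(z)\le2\Phi_\tau(z)\le4E$.

The function $(z,\tau)\mapsto F_\tau(z)$ is jointly convex, with gradient $(0,\tau w(m))$ at $(m,\tau)$. Comparison with the point $(\hat m,0)$ gives $E\le\tau^2w(m)$. Thus $D_\tau(z,m)=G(z)+2\tau^2w(m)\le3\tau^2w(m)$ on $\mathcal S$. By the Cauchy–Schwarz inequality and Lemma 3.1(b),
$$w(m)^2\le w(z)\operatorname{av}\frac{\rho_j(z)}{\rho_j(m)^2}\le6w(z)w(m).$$
This proves the lower bound.

(b) We claim that $\langle g(x),x-z\rangle\le\Phi_\tau(z)$ for all $z$. This is clear for $z\in\mathcal S$. Otherwise let $\lambda=G(z)/E>1$, so that $z'=m+(z-m)/\lambda$ lies in $\mathcal S$. We have $x-z=\lambda(x-z')-(\lambda-1)(x-m)$ and $\langle g(x),x-m\rangle\ge0$. Therefore $\langle g(x),x-z\rangle\le\lambda E\le\Phi_\tau(z)$.

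The claim and part (a) give $D_\tau(z,x)\le2\Phi_\tau(z)+8E\le10\Phi_\tau(z)$. $\square$

### 3.2. Alignment of the gradient

In this subsection and the next, we rescale the data so that $\tau=1$. Then $w$ is comparable to $E$ on $\mathcal S$. Let $0<\eta\le1/24$ and assume that
$$z_0\text{ is 320-centered},\qquad G(z_0)\le2\eta E.\tag{3.5}$$
Implied constants do not depend on $\eta$.

Let $z_1=W_1(z_0)$ and $z_2=W_1(z_1)$. Write a point of $\mathcal S$ farthest from $z_2$ as $z_2+Lv$, with $L>0$ and $\|v\|=1$. The superscript $\perp$ denotes the component orthogonal to $v$.

**Lemma 3.3.** *Under (3.5), the point $z_2$ is $O(1)$-centered, and*
$$\operatorname{av}\frac{s_j(z_2,v)}{\rho_j(z_2)}\lesssim\frac EL,\qquad \max_{z\in\mathcal S}\|(z-z_2)^\perp\|\lesssim1,\qquad \|g(z_2)^\perp\|\lesssim\frac E{L^2}.\tag{3.6}$$

*Proof.* All three points $z_i$ satisfy $G\le2\eta E$. By (3.2) and Lemma 3.2(a), each of the two steps has length at most $\sqrt{24\eta}\le1$. Lemma 3.1(a) shows that $z_1$ and $z_2$ are $O(1)$-centered. In particular, $D_1(z,z_i)\lesssim E$ for all $z\in\mathcal S$.

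Let $z=z_2+lv'\in\mathcal S$, with $0<l\le L$ and $\|v'\|=1$. Lemma 3.1(b) gives
$$\operatorname{av}\frac{s_j(z_2,v')}{\rho_j(z_2)}\lesssim\frac El,$$
which includes the first bound in (3.6). Now average the inequality $\sin\angle(v,v')\le s_j(z_2,v)+s_j(z_2,v')$ with weights proportional to $1/\rho_j(z_2)$. This gives $\sin\angle(v,v')\lesssim1/L+1/l\le2/l$, and the second bound follows.

For $i=0,1$, the definition of $W_1$ says that $\operatorname{av}(z_{i+1}-y_j)/\rho_j(z_i)=0$. Subtracting this from $g(z_{i+1})$ gives
$$g(z_{i+1})=\operatorname{av}\frac{z_{i+1}-y_j}{\rho_j(z_{i+1})}\cdot\frac{\rho_j(z_i)-\rho_j(z_{i+1})}{\rho_j(z_i)}.$$
The functions $\rho_j$ and $d_j(\cdot,v)$ are 1-Lipschitz and at least one. Their values at $z_0$ and $z_1$ are thus within a factor of 3 of their values at $z_2$. Consequently,
$$\|g(z_{i+1})^\perp\|\lesssim\|z_{i+1}-z_i\|\operatorname{av}\frac{s_j(z_2,v)}{\rho_j(z_2)}\lesssim\frac{\|g(z_i)\|}L.\tag{3.7}$$
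By (3.2), $\|g(z_0)\|\lesssim E$, so $\|g(z_1)^\perp\|\lesssim E/L$.

For $z\in\mathcal S$, convexity and the definition of $D_1$ give
$$-E\le\langle g(z_1),z_1-z\rangle\le D_1(z,z_1)+E\lesssim E.$$
Apply this to $z=z_2$ and $z=z_2+Lv$ and subtract, to get $|\langle g(z_1),v\rangle|\lesssim E/L$. Hence $\|g(z_1)\|\lesssim E/L$. A second application of (3.7) proves the last bound. $\square$

### 3.3. The effect of the line search

**Lemma 3.4.** *Assume (3.5), and let $x^+$ minimize $F_1$ on $z_2+\mathbb Rg(z_2)$. Then*
$$G(x^+)\le G(z_2)-c_1\,G(z_2)^4/E^3\tag{3.8}$$
*for an absolute constant $c_1\in(0,1]$. If $\eta$ is at most a sufficiently small absolute constant, then $x^+$ is also 10-centered.*

*Proof.* Write $x=z_2$, $g=g(x)$ and $G=G(x)$. If $g=0$, then $x^+=m$ and both claims hold. Otherwise put $u=g/\|g\|$ and
$$\theta=\sin\angle(u,v)=\|g^\perp\|/\|g\|.$$

*Step 1: decrease of the objective.* By convexity, $G\le\langle g,x-m\rangle\le L\|g\|$. Together with (3.6), this gives $L\theta\lesssim E/G$. Let $h$ be the component of $m-x$ orthogonal to $u$. Then
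$$\|h\|\le\|(m-x)^\perp\|+L\theta\lesssim E/G.$$
For $0\le\lambda\le1/2$, the point
$$x+\lambda(m-x-h)=\lambda m+(1-\lambda)\Big(x-\frac\lambda{1-\lambda}h\Big)$$
lies on the search line. Using convexity, (3.1) and $\langle g,h\rangle=0$, we obtain
$$G(x^+)\le(1-\lambda)G+\lambda^2w(x)\|h\|^2\le(1-\lambda)G+C\lambda^2E^3/G^2,$$
where we may assume $C\ge1$. The choice $\lambda=(G/E)^3/(2C)$ proves (3.8).

*Step 2: the new gradient along $v$.* Let $g^+=g(x^+)$. It is orthogonal to $u$, so $|\langle g^+,v\rangle|\le\theta\|g^+\|$. By (3.2), $\|g^+\|\lesssim\eta^{1/2}E$. We claim that
$$\theta\|g^+\|\lesssim\eta^{1/4}E/L.\tag{3.9}$$
This is immediate if $L\theta\le\eta^{-1/4}$, so suppose that $L\theta>\eta^{-1/4}$. Then (3.6) gives $\|g\|=\|g^\perp\|/\theta\lesssim\eta^{1/4}E/L$. It remains to show that $\theta\|g^+\|\lesssim\|g\|$.

Let $\pi$ be the distribution on indices with weights proportional to $1/\rho_j(x)$. Fix $z\in[x,x^+]\subset\mathcal S$. By Lemmas 3.3 and 3.1(b),
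$$\mathbb E_\pi s_j(x,v)\lesssim1/L\le\eta^{1/4}\theta,\qquad \mathbb E_\pi\frac{\rho_j(z)}{\rho_j(x)}\lesssim1.$$
For small $\eta$, Markov's inequality gives a set of indices of $\pi$-measure at least $1/2$ on which
$$s_j(x,u)\ge\theta-s_j(x,v)\ge\theta/2\qquad\text{and}\qquad\rho_j(z)\lesssim\rho_j(x).$$
The second derivative of $\rho_j$ along the search line is $d_j(x,u)^2/\rho_j^3$. Hence
$$\langle\nabla^2F_1(z)u,u\rangle=w(x)\,\mathbb E_\pi\Big[s_j(x,u)^2\frac{\rho_j(x)^3}{\rho_j(z)^3}\Big]\gtrsim E\theta^2.$$
We also have $0\preceq\nabla^2F_1(z)\preceq w(z)I\preceq4EI$. Both estimates pass to the average $\bar H$ of the Hessian over $[x,x^+]$.

Write $x^+=x-su$. Then $g^+=g-s\bar Hu$, and orthogonality of $g^+$ and $g$ gives $s=\|g\|/\langle\bar Hu,u\rangle$ and $\|g^+\|\le s\|\bar Hu\|$. Therefore
$$\|g^+\|\le s\sqrt{4E\langle\bar Hu,u\rangle}\lesssim\|g\|/\theta,$$
which proves (3.9).

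*Step 3: centering.* Let $z\in\mathcal S$. Since $x^+\in\mathcal S$ as well, we have $|\langle x^+-z,v\rangle|\le2L$ and $\|(x^+-z)^\perp\|\lesssim1$. By Step 2,
$$\langle g^+,x^+-z\rangle\lesssim\eta^{1/4}E.$$
For small $\eta$ the left-hand side is at most $E$, and Lemma 3.2(b) applies. $\square$

### 3.4. Proof of Theorem 2.1

Fix an absolute $\eta\le1/24$ for which Lemma 3.4 holds. Define $M_0>1$ by $2(M_0^2-1)=c_1\eta^4$, and let $C_0=1+1/\eta$. We prove by induction that, at level $\tau_t$,
$$x_t\text{ is 10-centered}\qquad\text{and}\qquad G(x_t)\le\eta E.\tag{3.10}$$
The theorem then follows from $F(x_t)-F^*\le\Phi_{\tau_t}(x_t)\le2E\le2\tau_t$.

For $t=0$, we have $\tau_0\le F_{\tau_0}\le F+\tau_0$. Hence $E\ge\tau_0-F(x_0)\ge F(x_0)/\eta$ and $G(x_0)\le F(x_0)\le\eta E$. Moreover, $\|g(x_0)\|\le F(x_0)/\tau_0$, and every $z\in\mathcal S$ satisfies $\|z-x_0\|\le F(z)+F(x_0)\le4\tau_0$. Thus $\langle g(x_0),x_0-z\rangle\le4F(x_0)\le E$, and Lemma 3.2(b) shows that $x_0$ is 10-centered.

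Assume (3.10) and pass to level $\tau_{t+1}$. By Lemma 3.1(a) and (3.3), $x_t$ is now $160M^2$-centered, and $160M^2\le320$. By (3.3), at the new level
$$G(x_t)\le\big((1+\eta)M^2-1\big)E\le(\eta+c_1\eta^4)E\le2\eta E.$$
So (3.5) holds for $z_0=x_t$, and $x_{t+1}=x^+$ is 10-centered by Lemma 3.4.

If $G(z_2)\le\eta E$, then $G(x_{t+1})\le\eta E$. Otherwise, (3.8) gives $G(x_{t+1})\le G(x_t)-c_1\eta^4E\le\eta E$. This completes the induction. $\square$

## 4. Error bounds for Newton's method

### 4.1. Preliminaries: curvature of the smoothed norm

Fix $q\ge1$, $p=2q+1$ and $\phi=\phi_q$. The profile is even and real analytic, so $F_\tau^\phi$ is smooth. For $r\ge0$, set $\rho(r)=\sqrt{r^2+\tau^2}$ and
$$T(r)=\phi'(r/\tau),\qquad \kappa(r)=T'(r)=\frac{q(1-T(r)^2)}{\rho(r)},\qquad w(r)=\frac{T(r)}r=\int_0^1\kappa(sr)\,ds.$$
Differentiation gives $\kappa'/\kappa=-2qT/\rho-r/\rho^2$. Since $q\ge1$, we also have $r/\rho\le T\le1$. It follows that
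$$0<\kappa\le w\le\frac q\tau,\qquad -\frac p\rho\le\frac{\kappa'}\kappa\le0,\qquad -\frac p\rho\le\frac{w'}w\le0,\qquad \kappa\rho^p\text{ is non-increasing}.\tag{4.1}$$
The bound for $w'$ comes from the integral formula and the inequality $s/\rho(sr)\le1/\rho(r)$.

Both $\kappa$ and $w$ are homogeneous of degree $-1$ in $(r,\tau)$. By (4.1), the derivatives of their logarithms with respect to $\log\tau$ are therefore at most $p$ in absolute value.

Write $x-y_j=r_ju_j$ with $r_j\ge0$ and $\|u_j\|=1$, and let a subscript $j$ denote evaluation at $r_j$. The gradient and Hessian of $F^\phi_\tau$ at $x$ are
$$g=\operatorname{av}T_ju_j,\qquad H=\operatorname{av}\big[w_j(I-u_ju_j^T)+\kappa_ju_ju_j^T\big].$$
Let $\|h\|_x^2=\langle Hh,h\rangle$ and $\|g\|_{x,*}^2=\langle H^{-1}g,g\rangle$. Define
$$\bar\kappa=\operatorname{av}\kappa_j,\qquad\rho_{\min}=\min_j\rho_j,\qquad\sigma=\frac{\rho_{\min}\sqrt{\bar\kappa}}p,\qquad\ell=\frac{\|g\|_{x,*}}\sigma.$$
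Note that $H\succeq\bar\kappa I$. The next lemma shows that the Hessian is stable within a small multiple of $\sigma$, so $\ell$ measures proximity to the minimizer.

**Lemma 4.1.** *Let $\|h\|_x\le\delta\sigma(x)$, with $\delta$ at most a small absolute constant. On the segment $[x,x+h]$, the number $\sigma$ and the quadratic form $H$ stay within a factor $1+O(\delta)$ of their values at $x$.*

*Proof.* We have $\|h\|\le\delta\rho_{\min}/p$. By (4.1), all $\rho_j$ and $\kappa_j$ change by a factor $1+O(\delta)$ on the segment, and hence so does $\sigma$.

At a point $z$, put $\alpha_j=\langle u_j,v\rangle$. The identity $w'=(\kappa-w)/r$ gives
$$\nabla^3F^\phi_\tau(z)[v,v,v]=\operatorname{av}\big[\kappa_j'\alpha_j^3+3w_j'\alpha_j(\|v\|^2-\alpha_j^2)\big].$$
At data points the formula holds by continuity. By (4.1),
$$\big|\nabla^3F^\phi_\tau(z)[v,v,v]\big|\le\frac{3p\|v\|}{\rho_{\min}(z)}\|v\|_z^2\le\frac3{\sigma(z)}\|v\|_z^3.\tag{4.2}$$
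The first inequality, with $v=h$, shows that $\|h\|_z\lesssim\delta\sigma(x)$ on the segment.

Polarizing the second inequality gives $|\nabla^3F^\phi_\tau(z)[h,v,v]|\le9\|h\|_z\|v\|_z^2/\sigma(z)$. Therefore $\frac d{ds}\log\|v\|_{x+sh}^2=O(\delta)$ for $v\ne0$ and $0\le s\le1$. $\square$

The number of points enters only through the next estimate.

**Lemma 4.2.** *We have $\operatorname{av}\kappa_j\rho_j^2\le\big(pk^{1/p}\sigma\big)^2$.*

*Proof.* Let $y_i$ be a data point nearest to $x$. By (4.1), $\kappa_j(\rho_j/\rho_{\min})^p\le\kappa_i\le k\bar\kappa$ for every $j$. Jensen's inequality, with weights proportional to $\kappa_j$, gives
$$\frac{\operatorname{av}\kappa_j(\rho_j/\rho_{\min})^2}{\bar\kappa}\le\Big(\frac{\operatorname{av}\kappa_j(\rho_j/\rho_{\min})^p}{\bar\kappa}\Big)^{2/p}\le k^{2/p}.\qquad\square$$

**Lemma 4.3.** *Let $h$ be the Newton step at $x$, or the result of two conjugate gradient iterations. If $\ell(x)$ is at most a small absolute constant, then $\ell(x+h)\le\frac23\ell(x)$.*

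*Proof.* We first show that
$$\|g+Hh\|_{x,*}\le\tfrac12\|g\|_{x,*}.\tag{4.3}$$
This is trivial for the Newton step. Two conjugate gradient iterations minimize $\|P(H)g\|_{x,*}$ over polynomials of degree at most two with $P(0)=1$.

Let $\bar w=\operatorname{av}w_j$, and let $\mu$ be the least eigenvalue of $H$. The matrix $\bar wI-H$ is positive semidefinite with trace at most $\bar w$. Hence the remaining eigenvalues of $H$ lie in $[\max(\mu,\bar w-\mu),\bar w]$. The polynomial $P(s)=(1-s/\bar w)(1-s/(2\mu))$ satisfies $|P(\mu)|\le1/2$. On that interval it satisfies $|P(s)|\le(\mu/\bar w)\,s/(2\mu)\le1/2$. This proves (4.3).

In particular, $\|h\|_x\le\frac32\ell\sigma$. By Lemma 4.1, the gradient at $x+h$ differs from $g+Hh$ by $O(\ell^2\sigma)$ in the dual norm. The same lemma then gives $\ell(x+h)\le(\frac12+O(\ell))\ell$. $\square$

### 4.2. Proof of Theorem 2.3

Let $\eta$ be a small absolute constant, and take $c=\eta/4$ in (2.1). We show that $\ell(x_t)\le\eta$ at level $\tau_t$.

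For $t=0$, let $\nu=pF(x_0)/\tau_0$. By (4.1) and Jensen's inequality, $\|g\|\le qF(x_0)/\tau_0$ and $\bar\kappa\ge(q/\tau_0)e^{-\nu}$. Thus
$$\ell\le\frac{p\|g\|}{\tau_0\bar\kappa}\le\nu e^\nu\le\eta,$$
provided that $C$ in (2.1) is large enough.

Now keep $x$ fixed, suppose that $\ell\le\eta$, and decrease $\tau$ to $\tau/M$. Since $p\log M\le\eta/4$, all $\kappa_j,w_j,\rho_j$ change by a factor $1+O(\eta)$. The same is then true of $H$ and $\sigma$. The derivative of $T_j$ with respect to $\log\tau$ is $-\kappa_jr_j$. By the Cauchy–Schwarz inequality and Lemma 4.2, the new gradient $\tilde g$ satisfies, for every $v$,
$$|\langle\tilde g-g,v\rangle|\le(1+O(\eta))\log M\cdot\operatorname{av}\kappa_j\rho_j|\langle u_j,v\rangle|\le(1+O(\eta))\,\frac\eta4\,\sigma\|v\|_x.$$
At the new level, therefore,
$$\ell\le(1+O(\eta))\tfrac54\eta\le\tfrac32\eta.\tag{4.4}$$
Lemma 4.3 restores $\ell\le\eta$, which completes the induction.

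It remains to bound the error at a point $x$ with $\ell\le\eta$. Let $\lambda=\|g\|_{x,*}$. If $\lambda>0$, Lemma 4.1 gives $F^\phi_\tau(x+h)>F_\tau^\phi(x)$ whenever $\|h\|_x=4\lambda$. The minimizer lies inside this ellipsoid, and convexity yields
$$F^\phi_\tau(x)-\min F^\phi_\tau\le4\lambda^2\le4\eta^2\sigma^2.$$
This also holds if $\lambda=0$.

The inequality $T\ge r/\rho$ implies $\kappa\rho^2\le q\tau$, so $\sigma^2\le\tau$. It also implies
$$0\le F-F^\phi_\tau\le\int_0^\infty\Big(1-\frac r{\rho(r)}\Big)dr=\tau.$$
Hence $F(x)-F^*\le(1+4\eta^2)\tau\le2\tau$. $\square$

## 5. Lower bounds for Newton's method

Both constructions place a single point in front of a large cluster. The Newton step is mostly determined by the cluster, so it moves too close to the single point or passes it. The configurations are symmetric about the first coordinate axis. The iterates stay on that axis, and we identify them with real numbers.

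### 5.1. Proof of Theorem 2.5

For the first assertion, start at the minimizer of $F^\phi_\tau$, where $\ell=0$. By (4.4) and Lemma 4.1, the Newton step changes $F^\phi_{\tau/M}$ by $-(\frac12+O(\eta))\|g\|_{x,*}^2\le0$.

Now let $M$ be admissible for $(\phi,k)$. Write $\psi=\phi''$ and $\epsilon=1-1/M$. Fix an integer $n$ with $2\le n\le k/2-1$. We claim that, for all large $r$ and every $R>r$ with $n\psi(R)=\psi(r)$,
$$\epsilon R/8<r/2\qquad\text{and}\qquad\psi(r-\epsilon R/8)\le16\psi(r).\tag{5.1}$$
Such an $R$ exists because $\psi$ is continuous and decreases to zero.

Place one point at $(r,0)$ and $n$ points at $(R,0)$. For large $r$, the number $A=\phi'(r/M)+n\phi'(R/M)$ lies in $(1,n+1)$. Place the remaining $k-n-1\ge n+1$ points on a circle of large radius $L$ about the origin. Arrange them symmetrically about the axis so that their unit direction vectors sum to $(-A/\phi'(L/M),0)$. This can be done with pairs at a common angle and, if needed, one point on the negative axis. The origin is then the minimizer of $F^\phi_M$.

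Let $L\to\infty$. The Hessians of the distant terms tend to zero, because $\phi''(s)\le\phi'(s)/s\le1/s$. Up to additive constants, the restriction of $kF^\phi_1$ to the axis therefore converges locally in $C^2$ to
$$f(s)=\phi(r-s)+n\phi(R-s)+As.$$
Put $\gamma=-f'(0)$. Then $f''(0)=2\psi(r)$ and
$$\gamma=\int_{r/M}^r\psi+n\int_{R/M}^R\psi\ge\epsilon R\psi(r).$$
The limiting Newton step is $\Delta=\gamma/(2\psi(r))\ge\epsilon R/2$.

Admissibility implies $f(\Delta)\le f(0)$. By Taylor's formula, this says that $\int_0^\Delta(\Delta-s)f''(s)\,ds\le\gamma\Delta$. In particular,
$$\int_0^{\Delta/2}\psi(r-s)\,ds\le2\gamma=4\Delta\psi(r).\tag{5.2}$$
As $r\to\infty$, we have $\gamma\to0$ and $\int_0^r\psi\to1$. So (5.2) forces $\Delta/2<r$ for large $r$. By monotonicity, its left-hand side is then at least $(\Delta/4)\psi(r-\Delta/4)$. Since $\Delta/4\ge\epsilon R/8$, this proves (5.1).

*(b)* Take $n=\lfloor k/2\rfloor-1\ge k/4$. As $r\to\infty$, we have $R/r\to n^{1/p}$, and (5.1) gives
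$$(1-\epsilon n^{1/p}/8)^{-p}\le16.$$
Hence $\epsilon pn^{1/p}\le8\log16$. Integrability of $\psi$ forces $p>1$, so $n^{1/p}\ge k^{1/p}/4$, and (b) follows.

*(a)* The claim is trivial for $k<36$. Otherwise take $n=17^N$ with $N=\lfloor\log_{17}(k/2-1)\rfloor\gtrsim\log k$. For large $i$, choose $r_i>0$ with $\psi(r_i)=17^{-i}$.

Apply (5.1) with $r=r_i$ and $R=r_{i+N}$. It gives $r_i-\epsilon r_{i+N}/8>r_{i-1}$ for all $i\ge i_0$, say. With $Q=\inf_{i\ge i_0}r_{i+N}/r_i\in[1,\infty)$, we get
$$\log\frac{r_i}{r_{i-1}}\ge1-\frac{r_{i-1}}{r_i}\ge\frac{\epsilon Q}8.$$
Sum $N$ consecutive inequalities and take the infimum over the starting index. This gives $\log Q\ge N\epsilon Q/8$, so $N\epsilon\le8$. $\square$

### 5.2. Proof of Theorem 2.4

Let $n=k/2-3$, $\omega=n^{-1/3}$ and $\epsilon=1-M^{-2}$. Put $\xi=1/10$ if $M\ge10$, and $\xi=1/100$ otherwise. The hypothesis on $M$ implies $\omega\le\epsilon\xi/10$.

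For $R\ge2$ and $0\le\beta\le1$, consider the following data:

- $n$ points at each of $(\pm1,0)$;
- one point at each of $(\pm\xi,0)$;
- two points at $(R,0)$;
- one point at each of $(-R,\pm\beta R)$.

Their mean is zero. If the prescribed disc has radius $\varrho$, run the algorithm with $\tau_0=2R/\varrho$. Dividing all lengths by $\tau_0$ at the end gives the normalization in the theorem. Each iterate $x_t(\beta)$ is continuous in $\beta$, and $x_t(0)=0$ by symmetry.

*Step 1: a limiting iteration.* Let $f_\tau(x)=kF_\tau((x,0))$ and $I=[-\xi+\omega,\xi-\omega]$. Define $V=nB+P$, where
$$B(x)=(1-x)^{-2}-(1+x)^{-2},\qquad P(x)=(\xi-x)^{-2}-(\xi+x)^{-2}.$$
Suppose that $R\to\infty$, $\tau\to0$ and $2\beta^2/\tau^2\to\gamma<\infty$. Expanding the square roots shows that, uniformly on $I$,
$$2f_\tau'/\tau^2\to V-\gamma,\qquad 2f_\tau''/\tau^2\to V'>0.$$
The Newton map thus converges uniformly on $I$ to
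$$N_\gamma(x)=x+\frac{\gamma-V(x)}{V'(x)}.$$

*Step 2: choice of $\beta$.* Fix $\gamma^*>0$ such that $N_{\gamma^*}>1$ on $I$. Let $R$ and $T$ be large. For $\beta=\tau_T\sqrt{\gamma^*/2}$, the points $x_{T-1}$ and $x_T$ cannot both lie in $I$. By continuity, some $\beta\in(0,\tau_T\sqrt{\gamma^*/2}\,]$ satisfies
$$\max_{t\le T}|x_t(\beta)|=\xi-\omega.$$
Let $t^*$ be a time at which this maximum is attained. If $R$ is fixed and $T\to\infty$, then $\beta\to0$, and hence $t^*\to\infty$. We can therefore choose $T=T(R)$ so that $t^*\ge R$ and $\tau_{t^*}\le1/R$.

Let $R\to\infty$ along a diagonal subsequence, so that $2\beta^2/\tau_{t^*}^2\to\gamma_0\in[0,\gamma^*]$ and $x_{t^*+i}\to\zeta_i$ for every integer $i\le1$. Then $\zeta_i\in I$ for $i\le0$, and
$$|\zeta_0|=\xi-\omega,\qquad\zeta_i=N_{\gamma_i}(\zeta_{i-1}),\qquad\gamma_i=M^{2i}\gamma_0.$$

*Step 3: the next iterate passes $\xi$.* The function $V$ is odd and increasing, and it is convex on $[0,\xi)$. By compactness, there is $\vartheta<1$ such that $0\le N_0(x)/x\le\vartheta$ on $I\setminus\{0\}$. Since $N_\gamma\ge N_0$, the negative part of $\zeta_i$ is at most $\vartheta$ times that of $\zeta_{i-1}$. The orbit is bounded as $i\to-\infty$, so all $\zeta_i$ are non-negative. In particular, $\zeta_0=\xi-\omega$.

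The Newton equation reads
$$\gamma_i=V(\zeta_{i-1})+V'(\zeta_{i-1})(\zeta_i-\zeta_{i-1}).$$
Convexity gives $\gamma_i\le V(\zeta_i)$ for $i\le0$, and $\gamma_i\le\zeta_iV'(\zeta_{i-1})$ for $i\le1$. Hence, for $i\le1$,
$$\zeta_i-\zeta_{i-1}\le\frac{\gamma_i-\gamma_{i-1}}{V'(\zeta_{i-1})}\le\epsilon\zeta_i.$$
It follows that $0\le\zeta_0-\zeta_{-1}\le\epsilon\xi$ and $\zeta_1\le M^2\zeta_0$.

On $[0,1/10]$ we have $B(x)\ge4x$, $B'\le5$ and $B''\le6$. Also $P(\zeta_0)\le\omega^{-2}=n\omega$ and $P'(\zeta_0)\le4n$. Thus $V(\zeta_0)\ge2n\xi$ and $V'(\zeta_0)\le9n$. The difference $V(\zeta_0)-\gamma_0$ is a Taylor remainder, and
$$V(\zeta_0)-\gamma_0\le3n\epsilon^2\xi^2+P(\zeta_0)\le n\epsilon\xi.$$
Therefore
$$\zeta_1-\zeta_0=\frac{M^2\big[\epsilon V(\zeta_0)-(V(\zeta_0)-\gamma_0)\big]}{V'(\zeta_0)}\ge\frac{(M^2-1)\xi}9>\omega.$$
So $\zeta_1>\xi$. If $M\ge10$, the same bound gives $\zeta_1>1$. If $M<10$, then $\zeta_1\le M^2\xi<1$. In either case, $\zeta_1$ is not a data location.

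*Step 4: divergence.* Take $\tau=\tau_{t^*+2}$. More data points lie to the left of $\zeta_1$ than to its right, so $f_\tau'(x_{t^*+1})$ has a limit of at least 2. Meanwhile $f_\tau''(x_{t^*+1})=O(R^{-2})$, with a constant that may depend on $k$, $M$ and $\zeta_1$. Consequently, $|x_{t^*+2}|\ge10R$ for all large $R$ in the subsequence. Fix one such $R$.

If $|x|\ge10R$ and $\tau\le1$, then
$$|f_\tau'(x)|\ge k/2,\qquad f_\tau''(x)\le3kR^2/|x|^3.$$
The Newton step from $x$ therefore has length at least $3|x|$, and $|x_t|$ at least doubles at every later iteration. The data are not collinear because $\beta>0$. $\square$
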